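# A Short Proof of the Learnability of λ-Confluent Context Rewriting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černo gave an algorithm that identifies length-reducing λ-confluent context rewriting systems without auxiliary symbols from informant, given a monotone and correct generator of candidate instructions. It converges to a simplified system of least width among the λ-confluent systems for the target in the hypothesis class. It runs in polynomial time if the generator does. We give a shorter proof of this theorem by analysing a single run of the algorithm, in which the whole target language takes the place of the sample. That run halts, and the finitely many examples it uses form a characteristic sample. The convergence proof applies to the algorithm as printed. The further claim that every output is consistent with the input sample can fail for that algorithm, and we prove it after exchanging two steps.

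**Keywords:** grammatical inference, context rewriting systems, λ-confluence, characteristic samples.

## 1. Introduction

In Gold's model of identification in the limit [5], a learner receives more and more examples and must eventually settle on a correct description of the target language. When both positive and negative examples are available, convergence is usually certified by a *characteristic sample*, a finite set of examples whose presence forces a correct answer [6, 8].

Eyraud, de la Higuera and Janodet [4] studied string-rewriting systems in this setting. Černo [2] treated the context rewriting systems of [3] under the assumption of λ-confluence, which says that no rewriting step can spoil an accepted word. This property is undecidable already for clearing restarting automata [9]. Nevertheless, his main theorem [2, Theorem 4.4] shows that such systems can be identified, and with minimal width.

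The proof in [2], the only earlier one we know, has two stages. The first is a learning theorem for a fixed width. It extends a sample until all harmful instructions are disabled and the set of candidates is stable. The second shows that the algorithm rejects every smaller width. For this it forms the system of all harmless instructions, finds a word whose acceptance requires an instruction of full width, and compares the candidates of different widths.

We replace both stages by one observation: the main loop consults its sample only through questions whose positive answers survive the addition of examples. It therefore suffices to follow the run in which the target language itself answers these questions. This run stops no later than at the least possible width, and its output is correct wherever it stops. No fixed-width theorem, special word or comparison between widths is needed. The hypothesis in [2] that the candidates grow with the width also becomes unnecessary.

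The principle behind this argument is old. In computability theory it is the use principle [10]. In learning theory, Goldman and Mathias [7] obtain teaching sets by recording a run of a query learner; see also [1, 8]. Our contribution is its application to Černo's algorithm. From [2] we take the algorithm, the distinction between harmful and harmless instructions, and the passage to a minimal set of instructions. The proof relies on no cited result.

Section 2 introduces the systems, and Section 3 proves the use principle in the form we need. Section 4 contains the algorithm and the theorem. Section 5, which is not part of the proof, shows why the consistency test must be moved and why minimal width must refer to λ-confluent systems. Section 6 concludes.

## 2. Theoretical Background

We fix a finite alphabet Σ and two sentinels ¢, \$ ∉ Σ. The empty word is λ.

**Definition 2.1** (Context rewriting systems [2, 3]). An *instruction* is a triple φ = (x, z → t, y) with x ∈ {λ, ¢}·Σ\*, y ∈ Σ\*·{λ, \$}, z, t ∈ Σ\* and |z| > |t|. Its *width* is |xzty|. A *system* is a finite set Φ of instructions. Its width is the least l ≥ 1 that bounds the widths of its instructions.

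The instruction φ *rewrites* uzv to utv, written uzv ⊢ utv, if x is a suffix of ¢u and y is a prefix of v\$. A word is *reducible* by Φ if some instruction of Φ rewrites it. We put L(Φ) = {w ∈ Σ\* | w ⊢\* λ}. The system is *λ-confluent* if u ⊢\* λ and u ⊢\* v imply v ⊢\* λ.

The model Φ_left allows only the *left-most* step from each reducible word, that is, the step with the shortest u. Ties are broken by a fixed linear order on instructions, decidable in polynomial time. The language L(Φ_left) is defined using these steps. ◇

**Definition 2.2** (Simplification [2]). Rewriting *in the context* (p, q) is defined as above, with pu and vq in place of ¢u and v\$. An instruction φ = (x, z → t, y) ∈ Φ is *redundant* if left-most steps of Φ ∖ {φ} lead from z to t in the context (x, y). The model Φ_left is *simplified* if no instruction of Φ is redundant. We obtain Simplify(Φ) by repeatedly deleting the first redundant instruction until none remains. ◇

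**Definition 2.3** (Hypothesis class). We fix a set of *legal* instructions and let 𝓜 be the class of its finite subsets. The *table* of a finite language F containing λ is

T(F) = {(¢, w → λ, \$) | w ∈ F, w ≠ λ}.

We assume that all tables belong to 𝓜. ◇

The last line of the algorithm in [2] returns a table, so this assumption is implicit there. It holds for contexts of any prescribed length k ≥ 1 or of unrestricted length, together with any of the restrictions on the rule z → t listed in [2]. Classes with a bound on the width are treated in Remark 4.1. Clearly T(F) is λ-confluent, accepts F under both kinds of rewriting, and has width at most 2 + max{|w| : w ∈ F}.

Let L be a language containing λ. An instruction is *sound* for L if, whenever it rewrites u to v, we have u ∈ L ⇔ v ∈ L. (Unsound instructions are called *bad* in [2].) A system *covers* L if every nonempty word of L is reducible by it. In particular, Φ covers L whenever L(Φ) = L or L(Φ_left) = L.

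The next lemma is all we need about rewriting. Its first two parts are variants of [2, Lemmas 2.1–2.3].

**Lemma 2.1.** *Let Φ be a system and let λ ∈ L ⊆ Σ\*.*

1. *If Φ is λ-confluent and L(Φ) = L, then all instructions of Φ are sound for L.*
2. *If all instructions of Φ are sound for L and Φ covers L, then Φ is λ-confluent and L(Φ) = L(Φ_left) = L.*
3. *If Φ covers L, then so does Simplify(Φ).*

*Proof.* (1) Let u ⊢ v. Then v ∈ L implies u ∈ L by the definition of L(Φ), and u ∈ L implies v ∈ L by λ-confluence.

(2) Steps shorten words and do not change membership in L, and λ is the only irreducible word of L. Hence every maximal sequence of steps from a word w is finite, and it ends in λ if and only if w ∈ L. This gives all the claims.

(3) Suppose that a redundant instruction φ = (x, z → t, y) rewrites uzv. Since z ≠ t, another instruction rewrites z in the context (x, y). As x is a suffix of ¢u and y is a prefix of v\$, that instruction also applies to uzv. So deleting φ makes no reducible word irreducible. □

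## 3. Learning

**Definition 3.1.** A *sample* for a language L containing λ is a pair S = (S⁺, S⁻) of finite sets with λ ∈ S⁺ ⊆ L and S⁻ ⊆ Σ\* ∖ L. Its *size* is the total length of its words. Inclusion and union of samples are componentwise. A model is *consistent* with S if it accepts every word of S⁺ and no word of S⁻. ◇

**Definition 3.2.** A yes/no question about samples for L is *persistent* if the answer yes for S implies the answer yes for every sample S′ ⊇ S for L. Consider a deterministic procedure that accesses its sample only through persistent questions. Its *ideal run* on L is the run in which a question is answered yes exactly when some sample for L gives the answer yes. ◇

The ideal run serves only for the analysis and need not be computable.

**Lemma 3.1** (Use principle). *If the ideal run on L returns an output after finitely many questions, then there is a sample S₀ for L such that the procedure returns this output on every sample S ⊇ S₀ for L.*

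*Proof.* For each question answered yes in the ideal run, choose a sample for L that gives this answer. Let S₀ be the union of these samples and ({λ}, ∅), and let S ⊇ S₀ be a sample for L. Questions answered yes in the ideal run are answered yes by S, by persistence. Questions answered no are answered no by every sample for L. Thus the run on S coincides with the ideal run, step by step. □

## 4. Learning Algorithm

The algorithm depends on a function Assumptions. Given a finite set P of words containing λ and an integer l ≥ 1, it returns a set Assumptions(P, l) of legal instructions of width at most l. We omit the context length k used in [2], since it is part of the choice of 𝓜.

**Definition 4.1** (after [2]). The function Assumptions is

1. *monotone* if P ⊆ P′ implies Assumptions(P, l) ⊆ Assumptions(P′, l);
2. *correct* if, whenever Φ ∈ 𝓜 has width at most l and no proper subset of Φ accepts L(Φ), there is a finite P with λ ∈ P ⊆ L(Φ) and Φ ⊆ Assumptions(P, l). ◇

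Every function that is monotone and correct in the sense of [2] satisfies these conditions.

A sample S *refutes* an instruction if the instruction rewrites a word of S⁺ to a word of S⁻, or a word of S⁻ to a word of S⁺.

**Algorithm 1.** Input: a sample S = (S⁺, S⁻).

```
1  for l = 1, ..., 2 + max{|w| : w ∈ S⁺} do
2      Φ ← {φ ∈ Assumptions(S⁺, l) | S does not refute φ}
3      Ψ ← Simplify(Φ)
4      if Ψ_left is consistent with S then return Ψ_left
5  return T(S⁺)_left
```

The algorithm UnconstrainedInfer of [2] tests Φ_left in line 4 and then returns Ψ_left. We call this the *original test*, and we treat both versions together.

**Theorem 4.1.** *Let 𝓜 be as in Definition 2.3, let Assumptions be monotone and correct, and let L be accepted by a λ-confluent system in 𝓜.*

1. *On every sample S for L, Algorithm 1 returns a model N_left, with N ∈ 𝓜, that is consistent with S. If Assumptions runs in time polynomial in l and the total length of its input words, then Algorithm 1 runs in time polynomial in the size of S.*
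2. *There are a sample S₀ for L and a system N ∈ 𝓜 such that Algorithm 1 returns N_left on every sample S ⊇ S₀ for L. The system N is λ-confluent, N_left is simplified, and L(N) = L(N_left) = L. No λ-confluent system in 𝓜 accepting L has smaller width than N.*

*The same holds with the original test, except that the consistency in (1) is then guaranteed only before simplification.*

*Proof.* (1) Only legal instructions are returned. Consistency is tested in line 4 and is evident in line 5. There are at most size(S) + 2 rounds, each with polynomially many candidates. Refutation is checked by trying each candidate at each position of each sample word. Line 3 needs O(|Φ|²) left-most reductions of words of length at most l, and line 4 needs one for each sample word. A reduction of w has at most |w| steps, so the total time is polynomial.

(2) The outcome of the loop in lines 1–4 is determined by the following questions about S:

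- Does S⁺ contain a word of length at least l − 2?
- Does φ belong to Assumptions(S⁺, l)?
- Does S refute φ?
- Does a given model misclassify some word of S?

Each round needs finitely many of them, because there are finitely many instructions φ of width at most l. All are persistent, the second by monotonicity. By Lemma 3.1, it suffices to show that the ideal run of the loop on L returns a model with the stated properties.

In round l of the ideal run, Φ consists of the sound instructions that lie in Assumptions(S⁺, l) for some sample S for L. The test succeeds exactly when the tested model accepts L.

*Any output is correct.* If either test succeeds, then Φ covers L, since Ψ ⊆ Φ. Conversely, suppose that Φ covers L. By Lemma 2.1(2) and (3), both Φ and Ψ are λ-confluent and accept L under both kinds of rewriting, so either test succeeds. Thus round l returns exactly when Φ covers L. In that case Ψ is a λ-confluent system for L of width at most l, and Ψ_left is simplified and accepts L.

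*The run stops in time.* Let M ∈ 𝓜 be a λ-confluent system for L of least width m. Some word of L has length at least m − 2, since otherwise L would be finite and T(L) would be narrower than M. So the ideal run reaches round m unless it returns earlier.

Choose an inclusion-minimal M′ ⊆ M with L(M′) = L. Its instructions are sound by Lemma 2.1(1) applied to M, and they are candidates in round m because Assumptions is correct. In that round, therefore, Φ contains M′ and covers L. The run thus returns in some round l ≤ m, and its output has width at most m. □

**Remark 4.1.** Suppose that 𝓜 is further restricted by an upper bound on the width. Part (2) and its proof are unchanged, because the only table used there is narrower than M. Part (1) also remains true, except that the table in line 5 may exceed the bound, as it may in [2].

## 5. Two Examples with Clearing Restarting Automata

In this section the legal instructions are those of the form (x, z → λ, y), where x and y are single letters or sentinels. We abbreviate them to (x, z, y). The resulting systems are the clearing restarting automata [3] with contexts of length one.

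**Example 5.1** (The original test does not ensure consistency). Let Σ = {a, b, c} and

E = {(a, b, \$), (c, a, \$), (c, ab, \$), (¢, ca, \$)}.

Let Assumptions(P, l) consist of the legal instructions of width at most l that belong to E or rewrite a word of P to a word of P. This is the function StrongAssumptions of [2] enlarged by E. It runs in polynomial time and is monotone in both arguments. It is also correct: in an inclusion-minimal system every instruction occurs in an accepting reduction, and so rewrites one accepted word to another.

Take S⁺ = {λ, bb} and S⁻ = {cab}, a sample for the language {λ, bb}. Rounds 1–3 fail because bb is irreducible. In round 4 no candidate is refuted, and Φ = E ∪ {(¢, bb, \$)}. The model Φ_left accepts bb and rewrites cab to the irreducible word c, so it passes the original test.

Simplification deletes exactly (c, ab, \$), which is simulated by (a, b, \$) followed by (c, a, \$). The returned model then has the left-most reduction cab ⊢ ca ⊢ λ, and so accepts a negative example. Hence the consistency claim in [2, Theorem 4.4(1)] is false for the algorithm as printed.

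**Example 5.2** (The meaning of minimal width). Let Σ = {a, b} and L = {λ, a} ∪ {aⁿb | n ≥ 1}. The system

{(¢, a, \$), (a, a, b), (a, b, \$)}

has width 3 and accepts L. Replacing its last instruction by (¢, ab, \$) gives a λ-confluent system for L of width 4.

Any system for L of width at most 3 deletes one letter per step. Since b ∉ L, it must rewrite ab to a, and so it contains (a, b, \$). This instruction rewrites aab ∈ L to aa ∉ L, so by Lemma 2.1(1) the system is not λ-confluent. Thus no system for L is both λ-confluent and of least width in all of 𝓜. Minimal width has to be understood among λ-confluent systems, which is also how the proof in [2] uses it.

## 6. Conclusions

Černo's identification theorem follows from the halting of one ideal run. The examples used in that run form the characteristic sample, and the round in which it stops bounds the width of the output. If consistency is tested after simplification, every output also agrees with its input sample. As in [2], no bound on the size of the characteristic sample is claimed.
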